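# Limit laws of the tail empirical process without cluster conditions, under polynomial strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the tail empirical process of stationary sequences and arrays with continuous marginals and strong mixing coefficients $O(j^{-b})$, $b>1$. The intermediate level and the norming are arbitrary, and cluster sizes are unrestricted. If the centered and normed number of exceedances is tight, then so is the supremum of the whole process. Finite-dimensional convergence to a limit which is continuous in probability then implies functional convergence. Each such limit is the sum of a Gaussian process with completely positive covariance, a compensated Poisson sum of monotone functions, and a monotone drift. If the expected number of exceedances is of larger order than $n^{2/(b+1)}$, only centered Gaussian limits occur. If it is of smaller order, every process in the class is the limit for some array. Multiplier confidence bands, with suitable block lengths, are valid whenever the number of exceedances is asymptotically normal. The tightness result is false for every $b<1$.

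*MSC:* primary 60G70; secondary 60F17; 60E07; 62G32

*Keywords:* Clusters of extremes; Tail empirical process; Strong mixing; Infinite divisibility; Complete positivity

## 1. Introduction

This paper finds the possible limits of the tail empirical process of a polynomially mixing sequence when nothing is assumed about its clusters of extremes. The process underlies Peaks over Thresholds inference, and the cluster conditions are usually the part of its theory that is hardest to verify.

For each $n$, let $\{\xi_i\}=\{\xi_{n,i}\}_{i\in\mathbb Z}$ be stationary with continuous marginal d.f. $F=F_n$, and put $\bar F=1-F$. A single stationary sequence is a special case. Let the levels $u_n$ satisfy

$$v=v_n=\bar F(u_n)\to0,\qquad k=k_n=nv_n\to\infty.\tag{1.1}$$

With $U_i=\bar F(\xi_i)$ and arbitrary constants $a=a_n>0$, define

$$S_n(t)=\sum_{i=1}^n1_{\{U_i\le tv\}},\qquad e_n(t)=\frac{S_n(t)-kt}{a_n},\qquad 0\le t\le1.$$

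Thus $S_n(1)$ is the number of exceedances of $u_n$. The usual tail empirical process corresponds to $a_n=\sqrt k$ and $t=\bar F(u_n+x\sigma_n)/\bar F(u_n)$.

Rootzén [14] proved convergence to a continuous Gaussian process under three kinds of assumptions: mixing, convergence of covariances (his C3), and a moment bound on cluster sizes (his C1). For strong mixing he also needed a covariance bound on increments (D1). He regarded C1 as what chiefly separates the tail theory from ordinary empirical process theory, and showed by an example that it cannot just be deleted. He also pointed to normings of larger order than $\sqrt k$. This leaves two questions. What exactly is needed for tightness, and what are the limits when C1 fails?

We answer both when the strong mixing coefficients are $O(j^{-b})$ with $b>1$. Theorem 2.1 shows that the single variable $e_n(1)$ controls the whole process. If it is tight, the only possible obstacle to functional tightness is a discontinuity at a fixed level, and a nonrandom change of the $t$-scale removes this obstacle. The theorem also gives the form of all limits which are continuous in probability. Theorem 2.2 shows that the description is exact for arrays, and places the boundary of the purely Gaussian range at $k\asymp n^{2/(b+1)}$.

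The reason is a positivity property of rare events. A stretch of observations can have a large surplus of exceedances, but its deficit is at most its mean. This is easy to exploit when blocks are nearly independent and nearly always empty. For general $k$ no such blocks exist, and we propagate the positivity through all block lengths by an induction.

The closest earlier results give Gaussian limits under conditions on the clusters; see Drees [2], Drees and Rootzén [4], and [8,9,15]. Kulik, Soulier and Wintenberger [9] also find nonstandard limits for one particular Markov chain. For long memory linear models, see [16] and its references. When $k$ is bounded, the possible limits are compound Poisson, by Hsing, Hüsler and Leadbetter [6], and our description is a counterpart for $k\to\infty$. For the ordinary empirical process Rio [13, Theorem 7.2] proved convergence when $b>1$; see [20] for recent work on function classes. There the norming is $\sqrt n$, and variances are bounded by the mixing rate alone. In the tail they are not.

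Section 2 states the main results. Section 3 treats random levels and confidence bands, and Section 4 gives comments and examples. The positivity property is established in Section 5, and the remaining proofs are in Section 6. The Appendix gives a counterexample for $b<1$.

## 2. Convergence and limit laws

We assume (1.1) throughout. Let $\alpha_n(j)$ be the strong mixing coefficient between $\sigma(U_i\wedge v;\,i\le0)$ and $\sigma(U_i\wedge v;\,i\ge j)$. It is at most the usual coefficient of $\{\xi_i\}$. Our dependence condition is

**M** $\quad\alpha_n(j)\le Kj^{-b}$ for all $n,j\ge1$, for some $K<\infty$ and $b>1$.

Fix a small $\delta>0$ and any integers $r=r_n$ with

$$n^{1/(b+1)+\delta}\le r\le n^{1/2-\delta}.\tag{2.1}$$

Put $m=[n/r]$, let $N$ be the number of exceedances among $\xi_1,\dots,\xi_r$, and write $\psi(y)=y^2\wedge|y|$.

We next define the limit processes. Let $\mathcal P$ be the probability measures on $[0,1]$, with the weak topology. Let $\mathcal L$ be the set of finite measures $\Lambda$ on $[0,\infty]\times\mathcal P$ for which $\bar\Lambda=\int p\,\Lambda(dw,dp)$ has no atoms. The function

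$$\varphi(w,u)=\frac{e^{iwu}-1-iwu}{\psi(w)},\qquad\varphi(0,u)=-\frac{u^2}2,\qquad\varphi(\infty,u)=-iu,$$

is continuous on $[0,\infty]\times\mathbb R$. For $\Lambda\in\mathcal L$, let $e_\Lambda$ be the process with

$$E\exp\Big\{i\sum_lz_le_\Lambda(t_l)\Big\}=\exp\int\varphi\Big(w,\sum_lz_l\,p[0,t_l]\Big)\Lambda(dw,dp).\tag{2.2}$$

It is continuous in probability and has three independent parts.

- The mass at $w=0$ gives a centered Gaussian process with covariance $\int_{w=0}p[0,s]\,p[0,t]\,d\Lambda$. We call such covariances *completely positive*.
- The mass on $0<w<\infty$ gives a compensated Poisson sum of the functions $w\,p[0,t]$, with intensity $\Lambda/\psi(w)$. Each term represents a cluster of about $wa_n$ exceedances.
- The mass at $w=\infty$ gives the drift $-\int_{w=\infty}p[0,t]\,d\Lambda$. It represents clusters which affect the mean but are too rare to be observed.

Below, $M_1$ is Skorokhod's $M_1$ topology; see [19]. For limits with continuous paths, $M_1$ convergence is the same as $J_1$ convergence and as uniform convergence.

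**Theorem 2.1.** *Suppose M holds. Then the following are equivalent:*

(a) *$\{e_n(1)\}$ is tight;*

(b) *$\frac nrE\psi\big((N-rv)/a_n\big)$ is bounded;*

(c) *$\{\sup_t|e_n(t)|\}$ is tight.*

*When they hold, we have the following.*

(i) *There are nonrandom increasing homeomorphisms $\tau_n$ of $[0,1]$ such that each subsequence of $e_n\circ\tau_n$ has a further subsequence which converges in distribution in $(D[0,1],M_1)$ to $e_\Lambda$, for some $\Lambda\in\mathcal L$.*

(ii) *Suppose the finite-dimensional distributions of $e_n$ converge on a compact interval $J\subset[0,1]$ to those of a process $e$ which is continuous in probability. Then $e_n\xrightarrow{d}e$ in $(D(J),M_1)$. If $J=[0,1]$, then $e$ has the law of $e_\Lambda$ for some $\Lambda\in\mathcal L$.*

(iii) *All subsequential limits of $e_n(1)$ are centered normal, possibly degenerate, if and only if*

$$\frac n{ra_n}E[N;\,N>\epsilon a_n]\to0\quad\text{for all }\epsilon>0.\tag{2.3}$$

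*In this case the limits in* (i) *and* (ii) *are centered Gaussian with continuous paths.*

**Theorem 2.2.** (i) *Suppose M holds and $k/n^{2/(b+1)}\to\infty$. Take $a_n^2=\operatorname{Var}S_n(1)$. Then $e_n(1)\xrightarrow{d}N(0,1)$. If, moreover, the covariance function of $e_n$ converges to a continuous function on $J\times J$, for a compact interval $J$, then $e_n$ converges in distribution in $D(J)$ to the continuous centered Gaussian process with that covariance.*

(ii) *Let $b>1$, $k\to\infty$ and $k/n^{2/(b+1)}\to0$. For every $\Lambda\in\mathcal L$ there are an array satisfying M and constants $a_n$ such that $e_n\xrightarrow{d}e_\Lambda$ in $(D[0,1],M_1)$.*

## 3. Random levels and confidence bands

The correction for a random level found in [14, Section 3] has the same form for all our limits. Fix $c\in(0,1)$, put $c_n=[ck]$, and let $vT_n$ be the $c_n$-th smallest of $U_1,\dots,U_n$. Set

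$$\hat e_n(t)=\{S_n(tT_n)-c_nt\}/a_n,\qquad0\le t\le1.$$

**Theorem 3.1.** *Suppose M holds, $a_n=o(k)$, and the finite-dimensional distributions of $e_n$ converge on $[0,1]$ to those of a process $e$ which is continuous in probability. Then $\hat e_n(t)\xrightarrow{d}e(ct)-te(c)$ in $(D[0,1],M_1)$.*

A supremum is unaffected by the maps $\tau_n$. Confidence bands therefore need neither convergence nor continuity of covariances. Let $M_j(x)$ be the number of observations $\ge x$ in the $j$-th block of length $r$, and let $\bar M(x)$ be the average over $j\le m$. Let $\sigma_1,\sigma_2,\dots$ be independent symmetric signs, independent of the data. For $0<\epsilon<1$, let $z_n^*$ be the $(1-\epsilon)$-quantile, given the data, of

$$\sup_{x\ge u_n}\Big|\sum_{j=1}^m\sigma_j\{M_j(x)-\bar M(x)\}\Big|.$$

This is a multiplier block bootstrap, as in [3]. It does not involve $a_n$.

**Theorem 3.2.** *Suppose M and* (2.1) *hold and $e_n(1)\xrightarrow{d}N(0,1)$ for some $a_n$. Then*

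$$P\Big(\sup_{x\ge u_n}\big|\#\{i\le n:\xi_i\ge x\}-n\bar F(x)\big|\le z_n^*\Big)\to1-\epsilon.$$

*In particular this holds under M,* (2.1) *and $k/n^{2/(b+1)}\to\infty$.*

## 4. Comments on the conditions, and examples

(i) *What replaces C1.* For $a_n=\sqrt k$, condition (b) follows from $\operatorname{Var}N=O(rv)$, and hence from C3 at a single point. Condition (2.3) follows from the Lindeberg condition for $N$. No assumption on increments is needed. In the appendix of [14] the limit has jumps at fixed levels. Under M and (a), this is the only type of obstruction.

(ii) *The Gaussian limits.* By (2.2), any two increments of a Gaussian limit are nonnegatively correlated. Complete positivity is strictly stronger than this once five intervals are considered [5]. Thus neither the Brownian bridge nor fractional Brownian motion with index $H<1/2$ can occur. Fractional Brownian motion with $1/2<H<1$ does occur, because $|s-t|^{2H-2}$ is a constant times

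$$\int_0^\infty\!\!\int_{\mathbb R}1_{(x,x+y)}(s)\,1_{(x,x+y)}(t)\,y^{2H-4}\,dx\,dy.$$

(iii) *A stable limit for a single sequence.* Let $b>1$ and $1<\nu<2$. Take independent variables $V_j$, uniform on $[0,1]$, and $R_j$, with $P(R_j>x)=x^{-\nu}$ for $x\ge1$. Form the stationary regenerative sequence whose $j$-th cycle repeats the value $1/V_j$ exactly $[R_j\wedge V_j^{-1/b}]$ times. The cycle length is aperiodic with a finite moment of order $b+1$, so M holds by renewal coupling; cf. [1].

Let $a_n=k^{1/\nu}=o((n/k)^{1/b})$. At the relevant levels the cycle lengths are then truncated far above $a_n$. Replacing the number of cycles by its mean changes $S_n(t)$ by $O_P(v\sqrt n)=o_P(a_n)$. The classical theory of independent summands gives finite-dimensional convergence to a spectrally positive $\nu$-stable Lévy process, and Theorem 2.1(ii) makes the convergence functional.

## 5. Positivity of block counts

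From now on M is assumed and $n$ is large. The letter $C$ denotes constants which do not depend on $n$, or on the functions, intervals and chains considered below. For bounded Borel $f$ on $[0,1]$, put

$$N_j(f)=\sum_{i=1}^jf(U_i/v)1_{\{U_i\le v\}},\qquad N_j=N_j(1),\qquad X_j(f)=\frac{N_j(f)-EN_j(f)}a,$$

and $e_n(f)=X_n(f)$. Sets are identified with their indicators. Define

$$\Psi_n(a)=\max_{j\le6r}\ \sup_{0\le f\le1}\ \frac njE\psi(X_j(f)).$$

Since $c\psi(y)\le\psi(cy)\le c^2\psi(y)$ for $c\ge1$, there is a unique $s_n$ with $\Psi_n(s_n)=1$. We work under the auxiliary condition

**B** $\quad\Psi_n(a_n)=O(1)$, or equivalently $s_n=O(a_n)$,

which will turn out to be equivalent to (a). Taking $j=1$ and $f=1$ in B, and then using (2.1), gives

$$k=O(a^2),\qquad r\sqrt v/a=O(n^{-\delta}).\tag{5.1}$$

Fix $\kappa\in(0,1)$ with $b(1-\kappa)>1$. A *chain* is a sequence of integers $D_0<\dots<D_I\le6r$ with $D_0\in\{1,2\}$ and

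$$D_{i+1}=2D_i+g_i,\qquad D_i^{1-\kappa}\le g_i\le D_i^{1-\kappa}+3.$$

Every $j\le6r$ is the last term of a chain: as predecessor of $D'\ge3$, take the largest $D$ with $2D+D^{1-\kappa}\le D'$. Every chain can be extended so that it ends in $[r,6r]$.

Given a chain, set

$$\theta_0=\sqrt v,\qquad\theta_{i+1}=(2+\eta_i)\theta_i,\qquad\eta_i=D_i^{-\kappa/4}.$$

Then $2^i\le D_i\le C2^i$ and $\theta_i\asymp D_i\sqrt v$. A stretch of $D_i$ observations is *light* if it contains at most $\theta_i$ exceedances, and *heavy* otherwise. Under B, uniformly in $i$,

$$\theta_i/a=O(n^{-\delta}),\qquad EN_{D_i}/\theta_i=O(\sqrt v).\tag{5.2}$$

In particular, $N_{D_i}/a\le2X_{D_i}(1)$ on a heavy stretch.

Induction by doubling the block length is classical for $\rho$-mixing sequences [7]. Strong mixing gives no bound on correlations, and we apply the induction to a quantity which treats light and heavy stretches differently.

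**Lemma 5.1.** *Suppose B holds. Let $c>0$, and let $Q$ be a quadratic form on $\mathbb R^d$ with $Q(y)\ge2c(\sum y_l)^2$ for $y\in[0,\infty)^d$. Let $f=(f_1,\dots,f_d)$ have nonnegative components with sum $1$. Put*

$$B_i=\begin{cases}Q(X_{D_i}(f))&\text{if }N_{D_i}\le\theta_i,\\ c\,\psi(N_{D_i}/a)&\text{otherwise.}\end{cases}$$

*Then $B_0\ge0$ and, uniformly in $f$, in the chain and in $i\le I$,*

$$n2^{-I}EB_I\ge n2^{-i}EB_i-o(1).$$

**Proof.** As $\theta_0<1$, a light stretch of length $D_0$ has no exceedances. On it $B_0=Q(EN_{D_0}(f)/a)\ge0$.

Write $D=D_i$ and $g=g_i$. Split $\{1,\dots,D_{i+1}\}$ into two halves of length $D$ with a gap of length $g$ between them. Let $L',L''$ be the events that the halves are light, and $B',B''$ their values of $B_i$. Let $L^g$ be the event that the gap has at most $\eta_i\theta_i$ exceedances. Let $Y',Y'',Y^g$ be the vectors $X(f)$ of the three parts, multiplied by the indicators of $L',L'',L^g$ respectively. These vectors are bounded by $\mu=C\theta_i/a$, and so is $X_{D_{i+1}}(f)$ if the whole stretch is light. We claim that

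$$\begin{aligned}B_{i+1}\ge{}&B'+B''+2Q(Y',Y'')-C|Y'|^21_{(L'')^c}-C|Y''|^21_{(L')^c}\\&-C|Y^g|\big(|Y'|+|Y''|+|Y^g|\big)-C\mu^21_{(L^g)^c},\end{aligned}\tag{5.3}$$

where $Q(\cdot,\cdot)$ is the bilinear form of $Q$. There are three cases.

Suppose first that one of the halves is heavy. Then $N_{D_{i+1}}>\theta_i$, so by (5.2)

$$Q(X_{D_{i+1}}(f))\ge(2c-C\sqrt v)(N_{D_{i+1}}/a)^2.$$

Hence $B_{i+1}\ge c\psi(N_{D_{i+1}}/a)$, whether the whole stretch is light or heavy. Since $\psi$ is superadditive on $[0,\infty)$, this is at least the sum of the $B$-values of the heavy halves. Also $Q(Y',Y'')=0$, and the $B$-value of a light half is covered by the first two error terms.

Next suppose that $L'$, $L''$ and $L^g$ all occur. Then the whole stretch is light and $B_{i+1}=Q(Y'+Y''+Y^g)$, which gives (5.3).

In the remaining case $B_{i+1}\ge-C\mu^2$, while $B'+B''+2Q(Y',Y'')\le C\mu^2$. This proves (5.3).

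We now take expectations. Let $p_i=P(N_D>\theta_i)$. By M, $\operatorname{Var}N_D\le CD$. Markov's and Chebyshev's inequalities thus give

$$p_i\le C\min\{\sqrt v,\ 1/(vD)\}.$$

Since $\mu\le1$, B gives $E|Y'|^2\le CD/n$ and $E|Y^g|^2\le Cg/n$. Further, $EY'=-E[X_D(f);(L')^c]$. Using $|y|\le\psi(y)^{1/2}+\psi(y)$ and the Cauchy–Schwarz inequality, we get

$$|EY'|^2\le C\frac Dn\Big(p_i+\frac Dn\Big).$$

The covariance inequality for bounded variables now yields

$$|EQ(Y',Y'')|+E|Y'|^21_{(L'')^c}+E|Y''|^21_{(L')^c}\le C\frac Dn\Big(p_i+\frac Dn\Big)+C\mu^2\alpha_n(g).$$

By (5.1), $\mu^2\le CD^2/n$. The last term is therefore at most $C(D/n)D^{1-b(1-\kappa)}$.

The term in (5.3) containing $Y^g$ has mean at most $C\sqrt{gD}/n\le C(D/n)D^{-\kappa/2}$. On $(L^g)^c$ the centered and normed count of the gap is at least $\eta_i\theta_i/(2a)$. Hence B gives

$$\mu^2P((L^g)^c)\le C\eta_i^{-2}g/n\le C(D/n)D^{-\kappa/2}.$$

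Altogether, for some $\kappa'>0$,

$$n2^{-i-1}EB_{i+1}\ge n2^{-i}EB_i-C\big(p_i+D_i/n+D_i^{-\kappa'}\big).\tag{5.4}$$

We use (5.4) when $\theta_{i+1}\ge1$. Then $D_i\ge v^{-1/2}/C$, and the errors sum to $O(\sqrt v\log(1/v)+r/n+v^{\kappa'/2})=o(1)$.

When $\theta_{i+1}<1$, each of the conditions defining $L',L'',L^g$ and lightness of the whole stretch means that there are no exceedances. So (5.3) holds with $\mu=CDv/a$, and $B_{i+1}\ge B'+B''-C\mu^2$. The error in (5.4) may then be replaced by $CD_iv$. These errors sum to $O(\sqrt v)$. □

Fix a chain ending at $r$, and let $\theta$ be its last threshold. A block of length $r$ is light if $N\le\theta$. A quadratic form is *copositive* if it is nonnegative on $[0,\infty)^d$.

**Corollary 5.2.** (i) *Suppose B holds and $Q_0$ is copositive. Then, with $f$ as in Lemma 5.1,*

$$\liminf_{n\to\infty}\ \inf_f\ mE[Q_0(X_r(f));\,N\le\theta]\ge0.$$

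(ii) *If $a_n=s_n$, there are $R=R_n\in[r,6r]$ with $\liminf\frac nRE\psi(X_R(1))>0$.*

**Proof.** (i) Apply the lemma with $i=0$ and $Q=Q_0+2c(\sum y_l)^2$. By (5.2),

$$B_I\le Q_0(X_r(f))1_{\{N\le\theta\}}+4c\psi(X_r(1)).$$

Use B and let $c\downarrow0$.

(ii) Choose $j\le6r$ and $0\le f\le1$ with $(n/j)E\psi(X_j(f))\ge1/2$. Choose a chain with $D_i=j$ and $D_I=R\in[r,6r]$. Apply the lemma to $(f,1-f)$, with $c=1/4$ and the two forms

$$Q^{(1)}(y)=y_1^2+y_2^2,\qquad Q^{(2)}(y)=(y_1+y_2)^2-\tfrac12Q^{(1)}(y).$$

Since $\psi(X_j(f))\le4B_i^{(1)}$, we get $n2^{-I}EB_I^{(1)}\ge1/8-o(1)$. Since $B_0^{(2)}\ge0$, we get $n2^{-I}EB_I^{(2)}\ge-o(1)$. Finally, $B_I^{(1)}+2B_I^{(2)}\le3\psi(X_R(1))$ on light and on heavy stretches. □

## 6. Proofs

We use the inequality of Volkonskii and Rozanov [18]. Consider $m$ complex variables of modulus at most one which depend on successive blocks, separated by at least $\ell$ indices. Then the mean of their product differs from the product of their means by at most $16m\alpha_n(\ell)$. Put $\ell=\lceil rn^{-\delta/2}\rceil$. By (2.1),

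$$\ell=o(r),\qquad m\alpha_n(\ell)=O(n^{-\delta}).\tag{6.1}$$

The first lemma serves the same purpose as the use of random signs in [13, Chapter 7].

**Lemma 6.1.** *For $j\le m$, let $Y_j$ be a centered random vector determined by the exceedances in the $j$-th block of length $r$ and by $\sigma_j$. Suppose $|Y_j|\le z$ and $\sum E|Y_j|^2\le V$. Then, with $C$ independent of the dimension,*

$$P\Big(\Big|\sum_jY_j\Big|>\lambda\Big)\le C\{\lambda^{-4}(V^2+z^2V)+n^{-\delta}\}.$$

**Proof.** Treat odd and even $j$ separately. The function $(1-e^{-|y|^2/\lambda^2})^2$ is the Fourier transform of a signed measure of total variation at most $4$. By (6.1), its expectation at the sum changes by $O(n^{-\delta})$ if the summands are made independent. The function is at least $(1-e^{-1})^2$ for $|y|>\lambda$, and is at most $|y|^4/\lambda^4$. For independent summands, $E|\sum Y_j|^4\le3V^2+z^2V$. □

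**Lemma 6.2.** *Suppose B holds, and let $R=R_n\in[r,6r]$. For uniformly bounded $h=h_n$,*

$$Ee^{ie_n(h)}=\exp\Big\{\frac nRE\big[e^{iX_R(h)}-1-iX_R(h)\big]\Big\}+o(1).\tag{6.2}$$

*Moreover, there is a $u>0$ such that, for $0\le f=f_n\le1$,*

$$\frac nRE\psi(X_R(f))\le C\big|1-Ee^{iue_n(f)}\big|+o(1).\tag{6.3}$$

**Proof.** We have $|e^{iy}-1-iy|\le2\psi(y)$ and $\psi(y+y')\le4\psi(y)+4\psi(y')$. So B gives $|Ee^{iX_j(h)}-1|\le Cj/n$ for $j\le6r$.

Divide the sample into blocks of length $R$. The incomplete block contributes $O_P(rv/a)=o_P(1)$. Remove the last $\ell$ terms from each full block. At each argument, the sum of the removed terms has characteristic function $(1+O(\ell/n))^{[n/R]}+o(1)\to1$. It is thus negligible, and the same is true for independent blocks. By (6.1) the shortened blocks may be treated as independent. Hence $Ee^{ie_n(h)}=(Ee^{iX_R(h)})^{[n/R]}+o(1)$, which gives (6.2).

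Let $\zeta$ be the exponent in (6.2) for $h=uf$. By B we can fix $u\in(0,1]$ so that $|\zeta|\le1/2$. Then $|\zeta|\le2|1-e^\zeta|$. For $y\ge-1$,

$$1-\cos y+y-\sin y\ge\psi(y)/C.$$

Since $X_R(f)\ge-Rv/a\to0$, it follows that $-\operatorname{Re}\zeta-\operatorname{Im}\zeta\ge C^{-1}u^2(n/R)E\psi(X_R(f))$. This proves (6.3). □

**Lemma 6.3.** *Each of* (a) *and* (b) *implies B.*

**Proof.** First use the norming $s_n$. By Corollary 5.2(ii) and (6.3), $|1-Ee^{iue_n(1)}|$ stays away from zero. So $(S_n(1)-k)/s_n$ does not tend to zero in probability along any subsequence. By (6.2) with $R=r$, the quantity $(n/r)E\psi((N-rv)/s_n)$ also stays away from zero.

If $s_n/a_n\to\infty$ along a subsequence, the first fact contradicts (a) and the second contradicts (b). □

In the next two lemmas B is assumed, and we write $X=X_r$ and $N(\cdot)=N_r(\cdot)$. Define

$$\Gamma_n(f,g)=mE[X(f)X(g);\,N\le\theta],\qquad H_n(A)=mE\Big[\frac{N(A)}a\Big(\frac Na\wedge1\Big);\,N>\theta\Big].$$

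For an interval $A$, let $\omega_n(A)$ be the supremum of $\sum\Gamma_n(A_l,A_l)$ over finite partitions of $A$ into intervals. Put

$$V_n(t)=t+\omega_n([0,t])+H_n([0,t]).$$

We write $V_n(A)$ for the increment of $V_n$ over $A$, and $|A|$ for the length of $A$.

**Lemma 6.4.** *The function $V_n$ is continuous and strictly increasing, and $1\le V_n(1)\le C$. For intervals $A$,*

$$mE[X(A)^2;\,N\le a]\le CV_n(A),\tag{6.4}$$

$$V_n(A)\le|A|+C\{mE\psi(X(A))\}^{1/2}+o(1).\tag{6.5}$$

**Proof.** If $A$ is the disjoint union of $A^+$ and $A^-$, and $h=1_{A^+}-1_{A^-}$, then

$$\Gamma_n(h,h)=\Gamma_n(A,A)-4\Gamma_n(A^+,A^-)\le\Gamma_n(A,A)+o(1).$$

This holds uniformly, by Corollary 5.2(i) with $d=3$ and $Q_0(y)=y_1y_2$. Give the cells of a partition of $A$ independent random signs and average. This shows that

$$\omega_n(A)\le\Gamma_n(A,A)+o(1)\le mE\psi(X(A))+o(1).\tag{6.6}$$

On adjacent intervals $\omega_n$ is superadditive, and $\omega_n^{1/2}$ is subadditive by Minkowski's inequality. Hence

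$$\omega_n((s,t])\le\omega_n([0,t])-\omega_n([0,s])\le C\omega_n((s,t])^{1/2}.\tag{6.7}$$

For fixed $n$, both $\omega_n(A)$ and $H_n(A)$ are $O(|A|)$, since $EN(A)^2\le r^2v|A|$. Thus $V_n$ is continuous. Also $H_n([0,1])=mE[\psi(N/a);N>\theta]\le C$, so $V_n(1)\le C$.

On a heavy block, $EN(A)\le C\sqrt v\,|A|N$. Therefore

$$mE[X(A)^2;\,\theta<N\le a]\le2H_n(A)+Cv|A|^2.$$

Together with (6.7) this gives (6.4). In the same way,

$$H_n(A)\le mE\big[|X(A)|(N/a\wedge1);\,N>\theta\big]+C\sqrt v\le C\{mE\psi(X(A))\}^{1/2}+C\sqrt v.$$

The last step uses $|y|\le\psi(y)^{1/2}+\psi(y)$, the Cauchy–Schwarz inequality and B. Now (6.5) follows from (6.6) and (6.7). □

Let $\mathcal A_q$ be the partition of $(0,1]$ into $2^q$ intervals, open on the left, with equal $V_n$-increments. Put $\epsilon_q=2^{-q/4}$ and fix $q_0\ge1$. Quantities computed from the $j$-th block carry a superscript $(j)$. With $G=\{N\le\epsilon_{q_0}a\}$, set

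$$Z_n(t)=\sum_{j=1}^m\big(X^{(j)}([0,t])1_{G^{(j)}}-E[X([0,t]);G]\big),\qquad Z_n^*(t)=\sum_{j=1}^m\sigma_jX^{(j)}([0,t])1_{G^{(j)}}.$$

**Lemma 6.5.** *With probability at least $1-C2^{-q_0/4}-o(1)$, the oscillations of $Z_n$ and $Z_n^*$ on the closure of each cell of $\mathcal A_{q_0}$ are at most $C2^{-q_0/16}$. Here $C$ does not depend on $q_0$.*

**Proof.** We chain with adaptive truncation, as in Ossiander [11]. Put $q_1=[\frac\delta2\log_2n]$ and $\lambda_q=2^{-q/16}$. By (5.1), $2rv\le\epsilon_{q_1}a$.

For given $t$, let $A_q\in\mathcal A_q$ be the cell containing $t$, and $t_q$ its left endpoint. Let $G_q$ be the event that $G$ occurs and $N(A_{q'})\le\epsilon_{q'}a$ for $q_0\le q'\le q$. It depends on $t$ only through $A_q$, and $G_{q_0}=G$. Then

$$X((t_{q_0},t])1_G=\sum_{q=q_0+1}^{q_1}\Big\{X((t_{q-1},t_q])1_{G_{q-1}}+X((t_q,t])1_{G_{q-1}\setminus G_q}\Big\}+X((t_{q_1},t])1_{G_{q_1}}.\tag{6.8}$$

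The second term in the braces is at most $\Delta_q=a^{-1}N(A_q)1_{G_{q-1}\setminus G_q}$ in absolute value. When $\Delta_q\ne0$ we have $\epsilon_q<\Delta_q\le2X(A_q)$.

As $t$ varies, the first term in the braces and $\Delta_q$ each range over at most $2^q$ variables. These variables are bounded by $\epsilon_{q-1}$, and by (6.4) their second moments are at most $C2^{-q}/m$. In particular $mE\Delta_q\le C2^{-3q/4}$. By Lemma 6.1, the probability that one of their centered block sums exceeds $\lambda_q$ in absolute value is at most

$$C2^q\big(2^{q/4}2^{-3q/2}+n^{-\delta}\big)=C\big(2^{-q/4}+2^qn^{-\delta}\big).$$

Sum over $q$. Outside an event of probability $C2^{-q_0/4}+o(1)$, the terms in braces contribute at most $C2^{-q_0/16}$ to $|Z_n(t)-Z_n(t_{q_0})|$, for all $t$.

For the last term of (6.8), put $q_2=\lceil\log_2n\rceil$ and fix $A\in\mathcal A_{q_1}$. Let $Y$ be the vector with components $X(A')1_{G_{q_1}}$, where $A'\subset A$ runs through the cells of $\mathcal A_q$, $q_1<q\le q_2$. Then $|Y|^2\le4q_2\epsilon_{q_1}^2$ and $mE|Y|^2\le Cq_22^{-q_1}$. By Lemma 6.1, the centered block sum of $Y$ has norm at most $\lambda_{q_1}$ for every $A$, except with probability

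$$C\big(q_2^22^{-q_1/4}+2^{q_1}n^{-\delta}\big)=o(1).$$

The interval $(t_{q_1},t_{q_2}]$ is a union of at most $q_2$ of these cells, so it contributes at most $q_2\lambda_{q_1}=o(1)$. Finally,

$$|X((t_{q_2},t])|\le X(A_{q_2})+2EN(A_{q_2})/a,\qquad mEN(A_{q_2})/a\le Ck2^{-q_2}/a\to0.$$

So the remaining interval contributes at most $\lambda_{q_1}+o(1)$.

For $Z_n^*$, multiply the first term in the braces and the vector $Y$ by the signs, and apply Lemma 6.1 again. The other terms were bounded in absolute value, and those bounds still apply. □

Define the one-sided modulus

$$w^-(x,\rho)=\sup\{x(s)-x(t):\ s\le t\le s+\rho\}.$$

**Lemma 6.6.** *Let $x_n$ be random elements of $D(J)$ such that*

$$\lim_{\rho\downarrow0}\limsup_nP(w^-(x_n,\rho)>\eta)=0\quad\text{for all }\eta>0.\tag{6.9}$$

*Suppose their finite-dimensional distributions converge, on a dense set containing the endpoints of $J$, to those of a process $e$ which is continuous in probability on $J$. Then $e$ has a version in $D(J)$, and $x_n\xrightarrow{d}e$ in $M_1$.*

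**Proof.** If $0\le t-s\le\rho$, then

$$\operatorname{osc}_{[s,t]}x\le x(t)-x(s)+2w^-(x,\rho).\tag{6.10}$$

This extends finite-dimensional convergence to all of $J$. It also controls $\sup|x_n|$ and the oscillations at the endpoints. For $s<y<t\le s+\rho$, the distance from $x(y)$ to the segment between $x(s)$ and $x(t)$ is at most $w^-(x,\rho)$. These are the conditions for $M_1$ tightness in [19, Theorem 12.12.3]. The finite-dimensional distributions identify the limit. □

**Proof of Theorem 2.1.** Clearly (c) implies (a), B implies (b), and (i) implies (c). By Lemma 6.3 it is therefore enough to prove (i)–(iii) under B.

(i) Let $W_n(t)=a^{-1}\sum_jN^{(j)}([0,t])1_{\{N^{(j)}>\epsilon_{q_0}a\}}$. For fixed $q_0$, the expected number of nonzero indicators is bounded. Since $rv/a\to0$,

$$e_n=Z_n+W_n-EW_n+o_P(1)\quad\text{uniformly on }[0,1].$$

Here $W_n$ is nondecreasing. The increment of $EW_n$ over $A\in\mathcal A_{q_0}$ is at most $H_n(A)/\epsilon_{q_0}\le C2^{-3q_0/4}$. Lemma 6.5 thus gives, for all $\eta>0$,

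$$\lim_{\rho\downarrow0}\limsup_nP\Big(\sup_{s\le t,\ V_n((s,t])\le\rho}\{e_n(s)-e_n(t)\}>\eta\Big)=0.\tag{6.11}$$

Let $\tau_n$ be the inverse of $V_n/V_n(1)$. Then $e_n\circ\tau_n$ satisfies (6.9), and it remains to find its finite-dimensional limits. Let $h=\sum z_l1_{[0,t_l]}$ and $h_n=h\circ\tau_n^{-1}$. We split the exponent in (6.2), with $R=r$, according to whether the block is heavy or light.

On a heavy block put $w=N/a$ and $p(A)=N(\tau_nA)/N$. Define

$$\Lambda_n^{\rm h}(\cdot)=mE[\psi(w);\,(w,p)\in\cdot\,,\ N>\theta].$$

These measures have bounded mass and live on a compact space. So along a subsequence they converge weakly to some $\Lambda^{\rm h}$. Since $\int p(A)\,d\Lambda_n^{\rm h}=H_n(\tau_nA)\le C|A|$, we have $\Lambda^{\rm h}\in\mathcal L$. In particular $p\mapsto p(h)=\int h\,dp$ is continuous $\Lambda^{\rm h}$-almost everywhere. By (5.2), $X(h_n)=w\{p(h)+O(\sqrt v)\}$ on heavy blocks. Their contribution to the exponent therefore tends to $\int\varphi(w,p(h))\,d\Lambda^{\rm h}$.

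On light blocks $X(h_n)\to0$ uniformly, so these contribute $-\frac12\Gamma_n(h_n,h_n)+o(1)$. We have $\Gamma_n(\tau_nA,\tau_nA)\le C|A|$. Hence, along a further subsequence, $\Gamma_n(\tau_n[0,s],\tau_n[0,t])$ converges uniformly to a continuous function $\Gamma(s,t)$, which vanishes when $st=0$.

Consider the matrix of rectangular increments of $\Gamma$ on a dyadic grid. By Corollary 5.2(i), its inner product with every copositive matrix is nonnegative. By duality of closed convex cones [5], it equals $\sum c_lp_lp_l^{\mathsf T}$ with probability vectors $p_l$ and weights $c_l\ge0$. Necessarily $\sum c_l=\Gamma(1,1)$.

Regard $p_l$ as an element of $\mathcal P$ which is uniform within the cells. Let $\Lambda^0$ be a weak limit point of $\sum c_l\delta_{p_l}$ as the grid is refined. Since $\Gamma$ is continuous,

$$\Gamma(s,t)=\int p[0,s]\,p[0,t]\,\Lambda^0(dp),$$

and $\int p\,d\Lambda^0$ has no atoms. Thus the limit is given by (2.2), with $\Lambda=\Lambda^{\rm h}+\delta_0\otimes\Lambda^0$. Lemma 6.6 completes the proof of (i).

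(ii) By (6.3) and (6.5), for $s<t$ in $J$,

$$\limsup_nV_n((s,t])\le t-s+C\big|1-Ee^{iu(e(t)-e(s))}\big|^{1/2}.$$

The right side tends to zero uniformly as $t-s\to0$. As $V_n$ is monotone, it is asymptotically equicontinuous on $J$. So (6.11) gives (6.9) for $e_n$ itself, and Lemma 6.6 applies. This argument only uses finite-dimensional convergence on a dense set containing the endpoints.

Along a subsequence as in (i), we may assume that $\tau_n^{-1}$ converges uniformly on $J$ to a continuous nondecreasing function $\chi$. By (6.10), $e$ has the law of $e_\Lambda\circ\chi$. If $J=[0,1]$, this is again of the form (2.2), with $p[0,t]$ replaced by $p[0,\chi(t)]$, and the new measure belongs to $\mathcal L$.

(iii) By uniqueness of the Lévy–Khintchine representation, $e_\Lambda(1)$ is centered normal if and only if $\Lambda(w>0)=0$. This holds for all limit points if and only if $\Lambda_n^{\rm h}(w>\epsilon)\to0$ for every $\epsilon>0$, which is (2.3).

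In that case $e_\Lambda$ is centered Gaussian, and its increment over $A$ has variance $\int p(A)^2d\Lambda\le\bar\Lambda(A)$. Kolmogorov's criterion, in the time scale $\bar\Lambda[0,t]$, gives continuous paths. The same then holds for $e_\Lambda\circ\chi$. □

**Proof of Theorem 2.2.** (i) First use the norming $s_n$, and let $h$ be bounded. Put $\ell'=\lceil n^{1/(b+1)}\rceil$. Choose $r'\le r$ with $\ell'=o(r')$ and $r'=o(\sqrt k)$. Then

$$\frac n{r'}\alpha_n(\ell')\to0,\qquad n\sum_{j\ge\ell'}\alpha_n(j)=O(n^{2/(b+1)})=o(s_n^2).\tag{6.12}$$

For $j\le2r'$ the variables $X_j(h)$ tend to zero uniformly, so B gives $\operatorname{Var}X_j(h)\le Cj/n$.

Split the sample into alternating blocks of lengths $r'$ and $\ell'$. By the second part of (6.12), covariances between distinct blocks of the same kind have a negligible sum. Hence the short blocks and the remainder have total variance $o(1)$. The variances of the long blocks add up to $\operatorname{Var}e_n(h)+o(1)$, which is bounded. By the first part of (6.12) and the Volkonskii–Rozanov inequality,

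$$Ee^{ie_n(h)}=\exp\{-\tfrac12\operatorname{Var}e_n(h)\}+o(1).$$

By the proof of Lemma 6.3, $\operatorname{Var}e_n(1)$ stays away from zero. Thus $\operatorname{Var}S_n(1)\asymp s_n^2$, and the last display also holds for $a_n^2=\operatorname{Var}S_n(1)$. Both assertions follow, the second by Theorem 2.1.

(ii) Choose $a=a_n$ with $\sqrt k=o(a)$, $a=o(k)$ and $a=o(n^{1/(b+1)})$. Suppose first that

$$\Lambda=\sum_{l=1}^d\lambda_l\psi(w_l)\delta_{(w_l,p_l)},\tag{6.13}$$

where $0<w_l<\infty$ and each $p_l$ has a bounded density.

Mark the integers independently, giving type $l$ with probability $\lambda_l/n$ and no mark otherwise. A mark of type $l$ at $i$ covers $i,\dots,i+[w_la]-1$. The state of a site is the type of the latest mark covering it, or $0$ if there is none. State $l\ge1$ has probability $\pi_l\sim\lambda_lw_la/n$.

Given the marks, let the $U_i$ be independent. In state $l\ge1$, let $U_i/v$ have law $p_l$. In state $0$, use the law which makes the marginal distribution of $U_i$ uniform. This law exists because $\pi_l/v=O(a/k)\to0$. Put $\xi_i=1-U_i$.

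The sequence is $L$-dependent with $L=O(a)$. Outside an event of probability $O(L/n)$, its values at positive sites are unchanged if all marks at sites $\le0$ are erased. Hence

$$\alpha_n(j)\le C(L/n)1_{\{j\le L\}}\le j^{-b}$$

for large $n$.

Given the marks, $S_n(t)$ differs from its conditional mean by $O_P(\sqrt k)=o_P(a)$. If $n_l$ of the sites $1,\dots,n$ are in state $l$, this conditional mean is

$$kt+\sum_{l=1}^d(n_l-n\pi_l)\{p_l[0,t]+O(v)\}.$$

The variables $n_l/(w_la)$ converge jointly to independent Poisson variables with means $\lambda_l$. So the finite-dimensional distributions of $e_n$ converge to those of $e_\Lambda$.

A general $\Lambda\in\mathcal L$ is a weak limit of measures (6.13). The corresponding exponents in (2.2) converge, since the integrand is bounded and continuous $\Lambda$-almost everywhere. Let the approximating measure change sufficiently slowly with $n$, and use independent variables for small $n$. This gives an array satisfying M whose finite-dimensional distributions converge to those of $e_\Lambda$ at rational points. By the proof of Theorem 2.1(ii), that suffices. □

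**Proof of Theorem 3.1.** Since $a_n=o(k)$, we have $S_n(t)/k\to t$, and so $T_n\to c$, in probability. By the proof of Theorem 2.1(ii), $e_n$ satisfies (6.9). By (6.10), $e_n(tT_n)-e_n(tc)=o_P(1)$ for each $t$, and the jump of $e_n$ at $T_n$ is $o_P(1)$. Hence $S_n(T_n)-c_n=o_P(a_n)$ and, uniformly in $t$,

$$\hat e_n(t)=e_n(tT_n)-te_n(T_n)+o_P(1).$$

This gives both finite-dimensional convergence and (6.9) for $\hat e_n$. Apply Lemma 6.6. □

**Proof of Theorem 3.2.** It is enough to argue along a subsequence as in the proof of Theorem 2.1(i). The limit $e_\Lambda$ is continuous and Gaussian, and $\Lambda$ is carried by $w=0$. By (2.3), $\max_jN^{(j)}/a\to0$ in probability. The bootstrap process, divided by $a$, is therefore

$$\sum_j\sigma_jX^{(j)}([0,t])-\Big(\frac1m\sum_j\sigma_j\Big)\sum_jX^{(j)}([0,t])=Z_n^*(t)+o_P(1),$$

uniformly in $t$, for each $q_0$. By Lemma 6.5, its composition with $\tau_n$ is asymptotically equicontinuous in probability.

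Let $h$ and $h_n$ be as before, and let $0<\epsilon<1$. The sum $\sum_jX^{(j)}(h_n)^21_{\{N^{(j)}\le\epsilon a\}}$ has mean tending to $\int p(h)^2d\Lambda$. After centering, Lemma 6.1 applies to it with $z$ and $V$ of order $\epsilon^2$. Letting $\epsilon\downarrow0$ gives

$$\sum_jX^{(j)}(h_n)^2\xrightarrow{P}\int p(h)^2\,d\Lambda.$$

By Lindeberg's theorem, the conditional finite-dimensional distributions converge in probability to those of $e_\Lambda$.

Thus the law of $\sup|e_n|$ converges to that of $\sup|e_\Lambda|$, and so does the conditional law of the normed bootstrap supremum, in probability. The limit law is continuous by [17], since $e_\Lambda$ has continuous paths and $\operatorname{Var}e_\Lambda(1)=1$. The coverage probability hence tends to $1-\epsilon$. □

## 7. Epilogue: Remaining questions

We have not settled tightness for $b=1$, or determined which members of $\mathcal L$ occur when $k\asymp n^{2/(b+1)}$. The absolutely regular case in [14] allows slower mixing for some levels, and to that extent it is not contained in our results. The converse in Theorem 2.2(ii) and the example in the Appendix use arrays. For a single sequence with regularly varying $k_n$, one expects an additional scaling relation for $\Lambda$.

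Unbounded functionals, such as the Hill estimator, need weighted convergence near $t=0$; see [2,10]. It would also be of interest to know whether subsampling [12] gives valid bands for the non-Gaussian limits.

## Appendix. An example which shows that Theorem 2.1 fails for $b<1$

Let $0<b<1$, $v=\rho=1/\log n$, $L=[n^{1/(b+1)}]$ and $a_n=\sqrt k$. Start from i.i.d. uniform variables $U_i'$. Mark the integers independently with probability $1/n$. Each mark covers $L$ sites, beginning with its own, and carries an independent uniform point $T$ of the circle $\mathbb R/\mathbb Z$.

At a covered site, use the latest mark covering it. If $U_i'\le v$ and $U_i'/v$ lies in the arc $[T,T+\rho]$, put $U_i=vT$. In all other cases put $U_i=U_i'$.

By rotation invariance, $U_i$ is uniform. As in the proof of Theorem 2.2(ii),

$$\alpha_n(j)\le C(L/n)1_{\{j\le L\}}\le Cj^{-b}.$$

For fixed $t$, the modification changes $S_n(t)$ only if one of the relevant arcs contains $0$ or $t$. This has probability $O(\rho)$. So the finite-dimensional distributions of $e_n$ converge to those of Brownian motion.

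However, with probability tending to $e^{-1}$, exactly one mark affects the sample, and all its $L$ sites lie in the sample. Then $S_n$ has a jump of size $(1+o_P(1))Lv\rho$ at $T$. Since $1/(b+1)>1/2$, we have $Lv\rho/\sqrt k\to\infty$. Thus (a) holds and the finite-dimensional limit is continuous and Gaussian, but (c) fails.
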